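# A Converse of the Theorem of Zador for the General Quantization Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $P$ be a compactly supported distribution on $\mathbb R^d$ that is absolutely continuous with respect to $s$-dimensional Hausdorff measure. We prove that if its quantization error is $O(n^{-2/s})$ for every convex information function, then $s$ is an integer and $P$ is concentrated on countably many $C^2$ submanifolds of dimension $s$. Conversely, such a distribution has this rate for all information functions once a set of arbitrarily small probability is removed. If $s=m+\theta$ with $m$ integral and $0<\theta<1$, some information function has quantization dimension at least $m+2\theta/(1+\theta)$, and this bound is sharp. The quantitative results follow from a duality theorem for the largest quantization error of a $1$-Lipschitz information function, which holds for every compactly supported distribution and every $n$.

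*AMS subject classifications.* Primary 60D05; secondary 28A75, 52A27, 62H30.

*Key words and phrases.* Quantization error, Theorem of Zador, Bregman divergence, second-order rectifiability, quantization dimension.

## 1 Introduction

By the Theorem of Zador [19], [9], the quadratic quantization error of a compactly supported distribution with a density on $\mathbb R^d$ is asymptotic to a multiple of $n^{-2/d}$. Pötzelberger [15] investigates how this behavior depends on the support and on the loss. In his general quantization problem the loss is generated by a convex *information function* $f$, and the error is

$$\Delta_n(f,P)=\inf\int\Big(f-\max_{j\le n}\ell_j\Big)\,dP, \tag{1}$$

where $\ell_1,\dots,\ell_n$ range over the affine minorants of $f$. For differentiable $f$ this is the error for the Bregman divergence,

$$\Delta_n(f,P)=\inf_{|O|\le n}\int\min_{p\in O}\{f(x)-f(p)-\langle x-p,f'(p)\rangle\}\,dP(x).$$

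He shows, under an integrability condition, that $n^{2/s}\Delta_n(f,P)$ converges when $f$ is smooth and $P$ lives on a regular, that is rectifiable, set of dimension $s$. Later work in this direction includes Aydin [3], on rectifiable measures and powers of the norm, and Boutoille and Pagès [5], on $C^2$ information functions with $s=d$.

These theorems deduce a rate from the geometry of $P$. Distributions are also classified in [15] by the behavior of their normalized errors, and one would like to recover the geometry from that behavior. The squared norm does not allow this. Every Ahlfors regular distribution of dimension $s$, integral or not, has an error of exact order $n^{-2/s}$ [9, Section 12]. For certain self-similar distributions the normalized error even converges [16].

We show that the family of all information functions does determine the geometry. Throughout, distributions have compact support and information functions are finite on $\mathbb R^d$. There are three main results.

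1. **A converse of the Theorem of Zador.** For every $P$ there is a strongly convex $C^1$ function $f_P$ with the following property. If $P\ll\mathcal H^s$ and
$$\liminf_{n\to\infty}n^{2/s}\Delta_n(f_P,P)<\infty,$$
then $s$ is an integer and $P$ is concentrated on countably many $s$-dimensional $C^2$ submanifolds (Theorem 2). Conversely, such distributions have the rate $n^{-2/s}$ for all information functions, after removal of a set of arbitrarily small probability (Theorem 3). So the geometric condition behind the rate of Zador is rectifiability of second order, which is strictly stronger than regularity of the support.

2. **A sharp dimension gap.** Let $s=m+\theta$ with $m$ integral and $0<\theta<1$, and let $P\ll\mathcal H^s$. Then some information function has lower quantization dimension at least
$$s^*=m+\frac{2\theta}{1+\theta}>s. \tag{2}$$
For every such $s$ and every $d>s$ there is an Ahlfors $s$-regular distribution for which no information function exceeds $s^*$ (Theorems 4 and 5).

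3. **A duality theorem.** For arbitrary $P$ and $n$, the largest error of a $1$-Lipschitz information function is equivalent to a minimum, over convex functions, of a functional defined by volumes of approximate subdifferentials. The constants, in the error and in $n$, are polynomial in $d$ (Theorem 1). Thus a single test function bounds the errors of all information functions, and the best such bound is sharp up to these constants.

Our results concern the order of $\Delta_n(f,P)$. We make no claim about convergence of the normalized error for nonsmooth $f$.

The first result is analogous to the theorems of Marstrand and Preiss [14, Chapters 14 and 17], where the existence of densities forces integral dimension and rectifiability. Marchese and Merlo [13] characterize first-order rectifiability by a Lusin property of all Lipschitz functions. We use none of these theorems, and we know of no earlier converse of this kind for quantization.

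The idea of fitting the information function to $P$ through a Monge–Ampère equation is taken from [15, Corollary 3], where it makes the prototypes equidistributed. We use Brenier's solution [6] of a related transport problem for singular $P$, together with Alberti's theorem [1] on singular sets of convex functions. The covering arguments below adapt the economic cap coverings of Bárány and Larman [4]. The fixed point equation in Proposition 1 combines features of capacity constrained [11] and quadratically regularized [12] optimal transport. A different duality, between polyhedral approximation of one convex function and quantization of a Monge–Ampère measure, is studied in [8].

**Notation.** $B$ is the closed unit ball, $\lambda$ is the uniform distribution on $B$, and $B(x,r)$ is an open ball. After a dilation we may and do assume $P(B)=1$. We write $P_{|A}$ for the restriction of $P$ to $A$, and we use (1) for all finite measures on $B$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on the level $h$ introduced below.

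For $s>0$ we always write $s=m+\theta$ with $m$ integral and $0<\theta\le1$. A Borel set is *$C^2$-rectifiable of dimension $s$* if, up to an $\mathcal H^s$-null set, it is covered by countably many $s$-dimensional $C^2$ submanifolds. For nonintegral $s$ this means that it is $\mathcal H^s$-null. The $k$-th smallest eigenvalue of a symmetric matrix $S$ is $\sigma_k(S)$.

Let $\mathcal F$ be the class of $1$-Lipschitz convex functions on $\mathbb R^d$, and let

$$W_n(P)=\sup_{f\in\mathcal F}\Delta_n(f,P).$$

For $h\ge0$ the $h$-subdifferential of an information function $F$ is

$$\partial_hF(x)=\{a\mid F(y)\ge F(x)+\langle a,y-x\rangle-h\ \text{ for all }y\},$$

and $\partial F=\partial_0F$. This set is nonempty, compact and convex. It lies in $LB$ if $F$ is $L$-Lipschitz. For $t>0$,

$$\partial_hF(x)+\partial_{h'}G(x)\subseteq\partial_{h+h'}(F+G)(x),\qquad \partial_{th}(tF)(x)=t\,\partial_hF(x). \tag{3}$$

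The affine function $L_{x,y}(a)=F(x)-F(y)-\langle a,x-y\rangle$ satisfies

$$L_{x,y}\le h\ \text{ on }\partial_hF(x),\qquad L_{x,y}\ge-h\ \text{ on }\partial_hF(y). \tag{4}$$

Finally, let $\psi(x)=\max_{\|a\|\le2}(\langle a,x\rangle-\|a\|^2/2)$. This function is convex and $2$-Lipschitz, it equals $\|x\|^2/2$ on $2B$, and

$$\partial_h\psi(x)\supseteq B(x,\sqrt h)\qquad(x\in B,\ 0<h\le1). \tag{5}$$

Section 2 proves the duality theorem. Section 3 contains the converse of the Theorem of Zador, whose proof is independent of Section 2, and the resulting characterization. Section 4 treats fractal supports, and Section 5 draws a consequence for metric entropy. Lemmas and quoted theorems are collected in Section 6.

## 2 Asymptotics of the quantization error: a duality theorem

For $u\in\mathcal F$ define

$$h_{u,n}(x)=\inf\{h\ge0\mid\lambda(\partial_hu(x))\ge1/n\},\qquad J_n(P)=\inf_{u\in\mathcal F}\int h_{u,n}\,dP.$$

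The function $h_{u,n}$ is measurable with values in $[0,\infty]$, and the first infimum is attained when it is finite. It describes a random quantizer. If $n$ slopes are drawn independently from $\lambda$, the corresponding best minorants of $u$ have error at most $h_{u,n}(x)$ at $x$ with probability at least $1-1/e$.

**THEOREM 1.** *For every distribution $P$ on $B$ and every $n\ge1$,*

$$W_{8n}(P)\le3d^2J_n(P),\qquad J_{6(d+1)n}(P)\le5(d+1)W_n(P). \tag{6}$$

The second inequality requires a convex function with many affine pieces, few of which can be omitted cheaply.

**PROPOSITION 1.** *Let $M\ge2$ and $J_M(P)>0$. There are a number $\delta\ge J_M(P)/((d+1)M)$, affine functions $\ell_1,\dots,\ell_M\in\mathcal F$ with $|\ell_j(0)|\le1$, disjoint Borel sets $V_1,\dots,V_M$ and numbers $\delta_j\in[0,\delta]$ such that*

$$\sum_{j=1}^M\delta_j\ge\frac{M\delta}{e},\qquad\int_{V_j}\Big(\ell_j-\max_{i\ne j}\ell_i\Big)dP\ge\delta_j. \tag{7}$$

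PROOF. Let $\mathcal V$ be the set of $1$-Lipschitz convex functions $v$ on $B$ with $v(0)=0$. It is a compact convex subset of $C(B)$. For $v\in\mathcal V$ put

$$q_v(x)=\min\{q\mid\lambda\{a\mid\langle a,x\rangle-v(a)>q\}\le1/M\},$$

$$\xi_v(x,a)=\langle a,x\rangle-v(a)-q_v(x),\qquad\delta(v)=\iint(\xi_v)_+\,d\lambda\,dP.$$

The quantile $q_v(x)$ is $1$-Lipschitz in $x$, and also in $v$ for the uniform norm. Moreover,

$$\lambda\{\xi_v(x,\cdot)>0\}\le1/M\le\lambda\{\xi_v(x,\cdot)\ge0\}. \tag{8}$$

We first bound $\delta(v)$ from below. The function $u(x)=\max_{a\in B}(\langle a,x\rangle-v(a))$ belongs to $\mathcal F$. Let $g(x)=u(x)-q_v(x)$, the maximum of $\xi_v(x,\cdot)$, and let $D=\{\xi_v(x,\cdot)\ge0\}$. For $a\in D$ and every $y$,

$$u(y)\ge\langle a,y\rangle-v(a)\ge u(x)+\langle a,y-x\rangle-g(x).$$

Thus $D\subseteq\partial_{g(x)}u(x)$, and (8) gives $h_{u,M}(x)\le g(x)$.

By concavity, for $0\le t\le1$ the set $\{\xi_v(x,\cdot)\ge tg(x)\}$ contains a translate of $(1-t)D$. Integration over $t$ gives $\int\xi_v(x,\cdot)_+\,d\lambda\ge g(x)/((d+1)M)$. Hence

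$$\delta(v)\ge\frac{J_M(P)}{(d+1)M}>0. \tag{9}$$

Next we choose $v$ so that all slopes contribute equally to $\delta(v)$. For $a\in B$ let $w_v(a)$ be the solution $w$ of

$$\int(\langle a,x\rangle-q_v(x)-w)_+\,dP(x)=\delta(v).$$

The left side is continuous in $w$ and decreases from $\infty$ to $0$, strictly as long as it is positive. So the solution exists, is unique, and depends continuously on $v$. The left side is jointly convex in $(a,w)$, and one of its sublevel sets is the epigraph of $w_v$. Thus $w_v$ is convex. It is $1$-Lipschitz because $P(B)=1$.

It follows that $v\mapsto w_v-w_v(0)$ is a continuous map of $\mathcal V$ into itself. By Schauder's theorem there are $v\in\mathcal V$ and $b\in\mathbb R$ with $w_v=v+b$. Integrating the defining equation over $a$ gives

$$\iint(\xi_v-b)_+\,d\lambda\,dP=\iint(\xi_v)_+\,d\lambda\,dP>0,$$

so $b=0$. With $\delta=\delta(v)$ we have obtained

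$$\int\xi_v(x,a)_+\,dP(x)=\delta\qquad\text{for every }a\in B. \tag{10}$$

Now let $a_1,\dots,a_M$ be independent with distribution $\lambda$, and define

$$\ell_j(x)=\langle a_j,x\rangle-v(a_j),\qquad V_j=\Big\{\ell_j>q_v\ge\max_{i\ne j}\ell_i\Big\},\qquad\delta_j=\int_{V_j}(\ell_j-q_v)\,dP.$$

The sets $V_j$ are disjoint, and the second inequality in (7) holds. By (10), $\delta_j\le\delta$. By (8) and independence,

$$\mathbb E(\delta_j)\ge(1-1/M)^{M-1}\delta\ge\delta/e.$$

Some realization therefore satisfies the first inequality in (7). □

PROOF of THEOREM 1. We begin with the first inequality. Let $f,u\in\mathcal F$ be such that $h=h_{u,n}$ is $P$-integrable, and put $F=f+du$. For $x\in B$ with $h(x)<\infty$ choose $p(x)\in\partial F(x)$, and let

$$K(x)=\partial_{dh(x)}F(x),\qquad K'(x)=\frac{p(x)+dK(x)}{d+1}.$$

Then $K'(x)\subseteq K(x)\subseteq(d+1)B$. By (3), $K(x)$ contains a translate of $d\,\partial_{h(x)}u(x)$. Therefore

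$$\frac{\mathcal L^d(K'(x))}{\mathcal L^d((d+1)B)}\ge\Big(\frac d{d+1}\Big)^{2d}\frac1n>\frac1{8n}. \tag{11}$$

Fix $\eta>0$ and select points $x_1,x_2,\dots$ as follows. A point $x\in B$ with $h(x)<\infty$ is eligible at step $j$ if $K(x)$ is disjoint from $K'(x_1),\dots,K'(x_{j-1})$. Take for $x_j$ an eligible point at which $h$ is within $\eta$ of its infimum over the eligible points. The sets $K'(x_j)$ are disjoint. By (11), no eligible point is left after fewer than $8n$ steps.

Given $x\in B$ with $h(x)<\infty$, let $j$ be the first index for which $K(x)$ meets $K'(x_j)$. Then $x$ was eligible at step $j$, so $h(x_j)\le h(x)+\eta$. Write a common point as $b=(p(x_j)+da)/(d+1)$ with $a\in K(x_j)$. By (4),

$$L_{x,x_j}(p(x_j))=(d+1)L_{x,x_j}(b)-dL_{x,x_j}(a)\le d(d+1)h(x)+d^2h(x_j).$$

The left side is the error at $x$ of the minorant of $F$ with slope $p(x_j)$ that touches $F$ at $x_j$. By Lemma 1,

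$$\Delta_{8n}(f,P)\le\Delta_{8n}(F,P)\le3d^2\int h\,dP+d^2\eta.$$

This proves the first inequality.

For the second, let $M=6(d+1)n$. We may assume $J_M(P)>0$. Apply Proposition 1 and put $f=\max_j\ell_j\in\mathcal F$.

If $\ell$ is an affine minorant of $f$, the convex sets $\{\ell_j<\ell\}$ have no common point. By Helly's theorem, some $d+1$ of them have no common point, so $\ell$ lies below the maximum of $d+1$ of the $\ell_j$. The maximum of $n$ minorants of $f$ therefore lies below $\max_{i\in I}\ell_i$ for a set $I$ with $|I|\le(d+1)n$. Its error is at least $\sum_{j\notin I}\delta_j$. Hence

$$W_n(P)\ge\Big(\frac1e-\frac16\Big)M\delta\ge\frac{M\delta}5\ge\frac{J_M(P)}{5(d+1)}.\qquad\square$$

## 3 Quantization problems with the rate of Zador

The next theorem makes no assumption on the densities of $P$ or on the Hausdorff measure of its support.

**THEOREM 2.** *For every distribution $P$ on $B$ there is a strongly convex function $f_P\in C^1(\mathbb R^d)$ with the following property. If $s>0$, $A$ is a Borel set and*

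$$\liminf_{n\to\infty}n^{2/s}\Delta_n(f_P,P_{|A})<\infty, \tag{12}$$

*then $P_{|A}$ is concentrated on a $C^2$-rectifiable set of dimension $s$.*

*The same conclusion holds if $\liminf_n n^{2/s}\Delta_n(f,P_{|A})$ stays bounded as $f$ ranges over the strongly convex $C^\infty$ functions with $\|f'\|\le2$ on $B$.*

The second statement shows that second-order rectifiability can already be detected from the limits in [15, Theorem 2] for smooth information functions.

**THEOREM 3.** *Let $P$ be a distribution on $B$ with $P\ll\mathcal H^s$. The following are equivalent.*

*(a) $s$ is an integer, and $P$ is concentrated on countably many $s$-dimensional $C^2$ submanifolds.*

*(b) For every $\epsilon>0$ there is a compact set $K$ with $P(K)>1-\epsilon$ and $W_n(P_{|K})=O(n^{-2/s})$.*

*(c) For every $\epsilon>0$ there is a compact set $K$ with $P(K)>1-\epsilon$ such that $\liminf_n n^{2/s}\Delta_n(f,P_{|K})<\infty$ for every strongly convex $f\in C^1(\mathbb R^d)$.*

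PROOF of THEOREM 2. The proof has five steps.

*Step 1. Construction of $f_P$.* By Brenier's theorem there is a convex function $v$ on $B$ whose gradient $T=v'$ maps $\lambda$ to $P$. Since $\|T\|\le1$ a.e., we may take $v$ to be $1$-Lipschitz on $B$. By Alexandrov's theorem there is a Borel set $Y$ of interior points of $B$, with $\lambda(Y)=1$, at which $v$ has a Hessian $H(a)$ in the sense of (19) and (20). Let $\rho(a)$ be the rank of $H(a)$. Define

$$u(x)=\max_{a\in B}(\langle a,x\rangle-v(a)),\qquad u_\epsilon(x)=\epsilon\log\int e^{(\langle a,x\rangle-v(a))/\epsilon}\,d\lambda(a).$$

For $a\in Y$, the maximum defining $u(T(a))$ is attained at $a$. Hence

$$a\in\partial u(T(a)). \tag{13}$$

The functions $u_\epsilon$ are smooth and belong to $\mathcal F$. If $a\in Y$ and $\rho(a)<d$, Lemma 4 shows that $\sigma_{\rho(a)+1}(u_\epsilon''(T(a)))\to\infty$ as $\epsilon\to0$. Choose $\epsilon_j>0$ such that

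$$\lambda\{a\in Y\mid\rho(a)<d,\ \sigma_{\rho(a)+1}(u_{\epsilon_j}''(T(a)))<j^3\}\le2^{-j}.$$

Put

$$f_j=\tfrac12\|\cdot\|^2+j^{-2}u_{\epsilon_j},\qquad f_P=\tfrac12\|\cdot\|^2+\sum_{j=1}^\infty j^{-2}\big(u_{\epsilon_j}-u_{\epsilon_j}(0)\big).$$

The series of gradients converges uniformly, so $f_P$ is $C^1$ and strongly convex. Each $f_j$ is smooth, with $f_j''\ge I$ and $\|f_j'\|\le2$ on $B$, and $f_P-f_j$ is convex. By the Borel–Cantelli lemma,

$$\sigma_{\rho(a)+1}(f_j''(T(a)))\to\infty\qquad\text{for $\lambda$-a.e. $a$ with }\rho(a)<d. \tag{14}$$

Either hypothesis of the theorem implies, by Lemma 1 in the case of (12), that

$$\Lambda=\sup_j\liminf_{n\to\infty}n^{2/s}\Delta_n(f_j,P_{|A})<\infty.$$

We use only this. The conclusion is trivial for $s\ge d$, so let $s=m+\theta<d$. Write

$$\Theta(x)=\limsup_{r\to0}r^{-s}P(B(x,r)),\qquad Z=\{\Theta=\infty\},\qquad E=\{0<\Theta<\infty\}.$$

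By Lemma 2, $\mathcal H^s(Z)=0$ and $E$ has $\sigma$-finite $\mathcal H^s$ measure.

*Step 2. $P(A\setminus(Z\cup E))=0$.* Otherwise Egorov's theorem gives a set $A'\subseteq A$ of positive probability on which $r^{-s}P(B(x,r))\to0$ uniformly. Fix $t>0$. The part of $A'$ covered by any $n$ balls of radius $tn^{-1/s}$ then has probability $o(1)$, uniformly in the centers. By Lemma 1,

$$\Lambda\ge\liminf_{n\to\infty}n^{2/s}\Delta_n(\tfrac12\|\cdot\|^2,P_{|A'})\ge t^2P(A')/2.$$

This is impossible for large $t$.

*Step 3. For $\lambda$-a.e. $a$ with $T(a)\in A\setminus Z$ we have $\rho(a)\ge m+1$.* If not, then by (14) the Borel set

$$A'=\{x\in A\setminus Z\mid\sigma_{m+1}(f_j''(x))\to\infty\}$$

has positive probability. Lemma 2 provides a nonzero measure $\mu\le P_{|A'}$ with $\mu(B(x,r))\le r^s$ for all $x$ and $r$. Given $L\ge1$, for large $j$ the compact set $\{x\in B\mid\sigma_{m+1}(f_j''(x))\ge L\}$ carries at least half of the mass of $\mu$. Lemma 3 gives

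$$\Lambda\ge cL^{\theta/s}\mu(B)^{1+2/s},$$

with $c$ independent of $L$. This contradicts $\Lambda<\infty$.

*Step 4. The fibers of $T$.* Let $\Sigma=\{x\mid\dim\partial u(x)\ge d-s\}$ if $s$ is an integer, and $\Sigma=\emptyset$ otherwise. This is an $F_\sigma$ set. We show that

$$Y_1=\{a\in Y\mid T(a)\in E\setminus\Sigma,\ \rho(a)\ge m+1\}$$

is $\lambda$-null. Suppose that it is not, and put $k=m+1$.

A positive semidefinite matrix of rank at least $k$ has a positive definite principal submatrix of order $k$. So there are a $k$-dimensional coordinate subspace $V$, a number $c>0$ and a subset of $Y_1$ of positive measure on which $\langle H(a)z,z\rangle\ge2c\|z\|^2$ for all $z\in V$. We may also assume that $T$ maps this subset into a set of finite $\mathcal H^s$ measure.

The map $T$ is continuous on $Y$. By Egorov's theorem, the expansion (20) is uniform on a further subset of positive measure. Passing to a compact subset of small diameter, we obtain a compact set $Y'\subseteq Y_1$ with $\lambda(Y')>0$, $\mathcal H^s(T(Y'))<\infty$ and

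$$\|T(a)-T(a')\|\ge c\|a-a'\|\qquad(a,a'\in Y',\ a-a'\in V).$$

For $z\in V^\perp$ let $Y'_z=Y'\cap(z+V)$. Then

$$\mathcal H^k(Y'_z)\le c^{-k}\mathcal H^k(T(Y'_z)). \tag{15}$$

If $s<k$, the right side vanishes for every $z$, and Fubini's theorem gives $\lambda(Y')=0$, a contradiction.

If $s=k$, let $\pi$ be the orthogonal projection onto $V^\perp$. Apply Fubini's theorem to the compact set $\{(\pi(a),T(a))\mid a\in Y'\}$ and the measure $\mathcal L^{d-k}\otimes\mathcal H^k_{|T(Y')}$. This gives

$$\int_{V^\perp}\mathcal H^k(T(Y'_z))\,dz=\int_{T(Y')}\mathcal L^{d-k}\big(\pi(Y'\cap T^{-1}(x))\big)\,d\mathcal H^k(x).$$

By (13), $Y'\cap T^{-1}(x)\subseteq\partial u(x)$. Since $x\notin\Sigma$, this convex set has dimension less than $d-k$. The integrand on the right is therefore zero, and (15) again gives $\lambda(Y')=0$.

*Step 5. Conclusion.* By Steps 2 and 3, almost every $a$ with $T(a)\in A\setminus Z$ satisfies $T(a)\in E$ and $\rho(a)\ge m+1$. By Step 4, almost every such $a$ satisfies $T(a)\in\Sigma$. Since $T$ maps $\lambda$ to $P$, we get $P(A\setminus(Z\cup\Sigma))=0$. By Alberti's theorem, $Z\cup\Sigma$ is $C^2$-rectifiable of dimension $s$. □

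PROOF of THEOREM 3. Lemma 1 shows that (b) implies (c). If (c) holds, apply Theorem 2 to the sets $K$ for $\epsilon=1/2,1/3,\dots$. Then $P$ is concentrated on a $C^2$-rectifiable set of dimension $s$. As $P$ does not charge $\mathcal H^s$-null sets, (a) follows.

Assume (a). We can choose $K\subseteq B$ as a finite union of compact sets, each of which lies, after a rotation, in the graph of a $C^2$ map $\phi:\mathbb R^s\to\mathbb R^{d-s}$ supported in $B(0,2)$. For one such graph write $x=(y,z)$, use $\psi$ on $\mathbb R^s$, and put

$$w(y,z)=\psi(y)+\sum_{i=1}^{d-s}\big(|z_i-\phi_i(y)|+C\psi(y)\big).$$

For large $C$ the functions $C\psi\pm\phi_i$ are convex. The $i$-th summand is then the maximum of two differentiable convex functions, and these agree on the graph. At a point of the graph its subdifferential therefore contains a translate of the segment $[-1,1]\cdot(-\phi_i'(y),e_i)$.

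Let $x\in B$ lie on the graph, and let $0<h\le1$. By (3) and (5), $\partial_hw(x)$ contains a translate of the sum of these $d-s$ segments and a ball of radius $\sqrt h$ in $\mathbb R^s\times\{0\}$. Its volume is at least $ch^{s/2}$.

Each $w$ is Lipschitz. Add the functions $w$ of the finitely many graphs and divide by a Lipschitz constant of the sum. By (3), the resulting $u\in\mathcal F$ satisfies $\lambda(\partial_hu(x))\ge ch^{s/2}$ for all $x\in K$ and all small $h$. Thus $h_{u,n}\le Cn^{-2/s}$ on $K$ for large $n$. Theorem 1, applied to $P_{|K}/P(K)$, gives (b). □

**EXAMPLE 1.** There are $C^1$ curves that are not $C^2$-rectifiable [2]. Normalized arc length on a compact arc of this kind has regular support, and its error has order $n^{-2}$ for every smooth strongly convex $f$. Nevertheless $n^2\Delta_n(f_P,P)\to\infty$.

**EXAMPLE 2.** The exceptional set in Theorem 3 cannot be omitted, even for $f=\|\cdot\|^2$; compare [3, Section 5.3]. Let $s<d$ be a positive integer. For each $k\ge1$, divide a fixed cube in $B$ into $2^{kd}$ equal cubes. Spread a mass proportional to $k^{-2}$ evenly over very small $s$-dimensional discs at their centers. The resulting distribution satisfies (a).

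If $2n\le2^{kd}$, at least half of the discs of generation $k$ have distance at least $c2^{-k}$ from any given $n$ prototypes. Hence $\Delta_n(\|\cdot\|^2,P)\ge cn^{-2/d}(\log2n)^{-2}$.

## 4 Quantization problems with fractal support

As in [15], the lower quantization dimension of $(f,P)$ is the supremum of those $t>0$ for which $n^{2/t}\Delta_n(f,P)\to\infty$. For nonintegral $s$, the rate of Zador fails by a power of $n$.

**THEOREM 4.** *Let $s$ be nonintegral, and let $P$ be a distribution on $B$ that is not concentrated on an $\mathcal H^s$-null set. With $s^*$ as in (2), there is $c>0$ such that*

$$W_n(P)\ge cn^{-2/s^*}\qquad(n\ge1). \tag{16}$$

*Moreover, there is a strongly convex $f\in C^1(\mathbb R^d)$ with $\Delta_n(f,P)\ge cn^{-2/s^*}(\log2n)^{-2}$ for all $n$. In particular, the lower quantization dimension of $(f,P)$ is at least $s^*$.*

A distribution $\nu$ is Ahlfors $t$-regular if $cr^t\le\nu(B(x,r))\le Cr^t$ for all $x$ in its closed support and all $0<r\le1$.

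**THEOREM 5.** *Let $P=\nu_1\otimes\dots\otimes\nu_d$ be concentrated on $B$, where $\nu_i$ is an Ahlfors $\theta_i$-regular distribution on $\mathbb R$, $0\le\theta_i\le1$, and not all $\theta_i$ vanish. Put*

$$\tau=\sum_{i=1}^d\frac{2\theta_i}{1+\theta_i}.$$

*Then $cn^{-2/\tau}\le W_n(P)\le Cn^{-2/\tau}$ for all $n$.*

**COROLLARY 1.** *For every nonintegral $s\in\,]0,d[$ there is an Ahlfors $s$-regular distribution $P$ on $B$ with $\Delta_n(f,P)=O(n^{-2/s^*})$ for every information function $f$. Thus $s^*$ cannot be increased in Theorem 4.*

PROOF. Take $m$ uniform distributions on intervals, one Cantor distribution of dimension $\theta$, and $d-m-1$ point masses. Their product is Ahlfors $s$-regular, so it does not charge $\mathcal H^s$-null sets, and $\tau=s^*$. Apply Theorem 5 and Lemma 1. □

PROOF of THEOREM 4. The hypothesis implies $m+1\le d$. By Lemma 2 there is a measure $\mu\le P$ of mass $\kappa>0$ with $\mu(B(x,r))\le r^s$ for all $x$ and $r$. By Theorem 1, (16) follows once we show $J_n(P)\ge cn^{-2/s^*}$.

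Let $\gamma>J_n(P)$, choose $u\in\mathcal F$ with $\int h_{u,n}\,dP<\gamma$, and put $h=2\gamma/\kappa$. We must prove $h\ge cn^{-2/s^*}$, so we may assume $h\le1$. By Markov's inequality, the set $G=\{x\in B\mid h_{u,n}(x)\le h\}$ has $\mu(G)\ge\kappa/2$.

Let $F=u+\psi$, and let $K(x)=\partial_{2h}F(x)$ for $x\in G$. This set lies in $3B$. By (3) and (5), it contains a ball of radius $\sqrt h$ and has volume at least $\mathcal L^d(B)/n$. John's theorem provides a point $p(x)$ and a centered ellipsoid $\mathcal E(x)$ with

$$p(x)+\mathcal E(x)\subseteq K(x)\subseteq p(x)+d\,\mathcal E(x).$$

The semiaxes $b_1,\dots,b_d$ of $\mathcal E(x)$ satisfy

$$\sqrt h/d\le b_i\le3,\qquad b_1\cdots b_d\ge d^{-d}/n. \tag{17}$$

Choose a maximal family $x_1,\dots,x_N$ in $G$ for which the sets $p(x_j)+\mathcal E(x_j)/2$ are disjoint. Comparing volumes gives $N\le(6d)^dn$.

For each $x\in G$, maximality gives an index $j$ and a point $a\in K(x)\cap(p(x_j)+\mathcal E(x_j)/2)$. If $z\in\mathcal E(x_j)/2$, then $a+z\in K(x_j)$, and (4) yields

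$$\langle z,x-x_j\rangle=L_{x,x_j}(a)-L_{x,x_j}(a+z)\le4h.$$

So $G$ is covered by the $N$ ellipsoids $x_j+8h\,\mathcal E(x_j)^\circ$, where $^\circ$ denotes the polar body.

Let $\alpha_1\ge\dots\ge\alpha_d$ be the semiaxes of one of these ellipsoids. By (17),

$$h\le\alpha_i\le8d\sqrt h,\qquad\alpha_1\cdots\alpha_d\le Cnh^d.$$

It follows that $\alpha_1\cdots\alpha_m\le Ch^{m/2}$ and $\alpha_1\cdots\alpha_{m+1}\le Cnh^{m+1}$. By Lemma 2, the $\mu$-measure of the ellipsoid is at most

$$C(\alpha_1\cdots\alpha_m)^{1-\theta}(\alpha_1\cdots\alpha_{m+1})^\theta\le Cn^\theta h^{m(1+\theta)/2+\theta}.$$

Summing over $j$ gives $\kappa/2\le C(nh^{s^*/2})^{1+\theta}$. This proves (16).

For each $k\ge1$ choose $g_k\in\mathcal F$ with $g_k(0)=0$ and $\Delta_{2^k}(g_k,P)\ge W_{2^k}(P)/2$. By mollification and Lemma 1 we may take $g_k$ smooth. The function

$$f=\tfrac12\|\cdot\|^2+\sum_{k=1}^\infty k^{-2}g_k$$

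is $C^1$ and strongly convex. For $2^{k-1}\le n<2^k$, Lemma 1 gives $\Delta_n(f,P)\ge k^{-2}W_{2^k}(P)/2$. The second assertion follows. □

PROOF of THEOREM 5. Put

$$u_i(t)=\int|t-y|\,d\nu_i(y),\qquad f(x)=\sum_{i=1}^du_i(x_i).$$

Then $u_i''=2\nu_i$ and $f/\sqrt d\in\mathcal F$. We use $f$ for both bounds.

Let $t$ belong to the closed support of $\nu_i$, let $g\in\partial u_i(t)$, and let $0<r\le1$. The union of the sets $\partial u_i(y)$ over $|y-t|\le r$ is an interval that contains $g$ and has length at least $2cr^{\theta_i}$. If $a\in\partial u_i(y)$, then for all $z$,

$$u_i(z)\ge u_i(y)+a(z-y)\ge u_i(t)+a(z-t)-|a-g|\,|y-t|.$$

So the points of this interval with $|a-g|\le cr^{\theta_i}$ belong to $\partial_hu_i(t)$ for $h=cr^{1+\theta_i}$. Thus, for small $h$, the length of $\partial_hu_i(t)$ is at least a constant times $h^{\theta_i/(1+\theta_i)}$.

Since $\partial_{dh}f(x)\supseteq\prod_i\partial_hu_i(x_i)$, the volume of $\partial_{dh}f(x)$ is at least $ch^{\tau/2}$ on the support of $P$. Hence $J_n(P)\le Cn^{-2/\tau}$ for large $n$, and Theorem 1 gives the upper bound.

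For the lower bound, note that an affine minorant $\ell$ of $f$ is a sum of affine minorants $\ell_i(x_i)$ of the $u_i$. So $B\cap\{f-\ell\le h\}$ lies in the product of the intervals $[-1,1]\cap\{u_i-\ell_i\le h\}$. If $[p,q]$ is the $i$-th interval, then

$$2\int_{[p,q]}\min(y-p,q-y)\,d\nu_i(y)=u_i(p)+u_i(q)-2u_i\Big(\frac{p+q}2\Big)\le2h.$$

Hence $\nu_i([p,q])\le Cr^{\theta_i}+h/r$ for $0<r\le1$. Taking $r=h^{1/(1+\theta_i)}$, we obtain $P(f-\ell\le h)\le Ch^{\tau/2}$ for $0<h\le1$.

Choose $h$ with $nCh^{\tau/2}=1/2$. Any $n$ minorants leave an error greater than $h$ on a set of probability at least $1/2$. So $\Delta_n(f,P)\ge h/2\ge cn^{-2/\tau}$. □

**EXAMPLE 3.** The Cantor distribution has quadratic quantization dimension $\log2/\log3$. Its largest quantization dimension over all information functions is $\log4/\log6$. The four-corner Cantor distribution in the plane has $\theta_1=\theta_2=1/2$. Its quadratic error has order $n^{-2}$, as for a segment, but $W_n(P)$ has order $n^{-3/2}$.

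## 5 The metric entropy of convex functions

Let $N(\epsilon,P)$ be the largest number of functions $f\in\mathcal F$ with $|f(0)|\le1$ whose mutual distances in $L^1(P)$ are at least $\epsilon$. Bronshtein's theorem [7] gives $\log N(\epsilon,P)=O(\epsilon^{-d/2})$. Entropy bounds with the exponent $s/2$ on $s$-dimensional $C^2$ submanifolds are used by Hundrieser, Staudt and Munk [10] to obtain rates for empirical optimal transport. Second-order rectifiability is necessary for a bound of this form.

**COROLLARY 2.** *Let $P$ be a distribution on $B$ that is not concentrated on a $C^2$-rectifiable set of dimension $s$. Then*

$$\lim_{\epsilon\to0}\epsilon^{s/2}\log N(\epsilon,P)=\infty.$$

*If in addition $s$ is nonintegral, then $\log N(\epsilon,P)\ge c\epsilon^{-s^*/2}$ for small $\epsilon$.*

PROOF. By Theorem 2 and Lemma 1, $n^{2/s}W_n(P)\to\infty$. By Theorem 1, $M^{2/s}J_M(P)\to\infty$. For nonintegral $s$, the proof of Theorem 4 gives $J_M(P)\ge cM^{-2/s^*}$. Both assertions therefore follow from

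$$\log_2N\Big(\frac{J_M(P)}{200(d+1)},P\Big)\ge\frac M{40}\qquad(M\ge40). \tag{18}$$

To prove (18), apply Proposition 1 and let $G=\{j\mid\delta_j\ge\delta/5\}$. Then $|G|\ge M/5$, since otherwise $\sum_j\delta_j\le9M\delta/25<M\delta/e$.

By the Varshamov–Gilbert lemma [18, Lemma 2.9], there are at least $2^{|G|/8}$ nonempty subsets $I\subseteq G$ whose pairwise symmetric differences have at least $|G|/8$ elements. Put $f_I=\max_{i\in I}\ell_i$. If $j\in I\setminus I'$, then $f_I-f_{I'}\ge\ell_j-\max_{i\ne j}\ell_i$. For two distinct subsets in the family, (7) gives

$$\int|f_I-f_{I'}|\,dP\ge\frac M{40}\cdot\frac\delta5\ge\frac{J_M(P)}{200(d+1)}.\qquad\square$$

## 6 Auxiliary results

We first state the three theorems quoted in Section 3.

*Brenier's theorem* [6]. For every distribution $P$ on $B$ there is a convex function on the interior of $B$ whose gradient, defined $\lambda$-a.e., maps $\lambda$ to $P$.

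*Alexandrov's theorem* [17, Theorem 13.51]. Let $v$ be convex on an open convex set, with gradient $T$. At almost every point $a$ there is a positive semidefinite symmetric matrix $H(a)$ such that

$$v(b)=v(a)+\langle T(a),b-a\rangle+\tfrac12\langle H(a)(b-a),b-a\rangle+o(\|b-a\|^2), \tag{19}$$

and, as $b\to a$ through points of differentiability,

$$T(b)=T(a)+H(a)(b-a)+o(\|b-a\|). \tag{20}$$

*Alberti's theorem* [1]. If $u$ is convex on $\mathbb R^d$ and $0<s<d$ is an integer, then $\{x\mid\dim\partial u(x)\ge d-s\}$ is $C^2$-rectifiable of dimension $s$.

**LEMMA 1.** *Let $f$ and $g$ be information functions and $\mu$ a finite measure on $B$.*

1. *$\Delta_n(f,\mu)$ is nondecreasing in $\mu$, nonincreasing in $n$, and positively homogeneous in $f$ and in $\mu$. Moreover, $\Delta_n(f,\mu)\le\Delta_n(f+g,\mu)$.*
2. *There is a constant $L$, depending only on $f$, with $\Delta_n(f,\mu)\le LW_n(\mu)$.*
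3. *$|\Delta_n(f,\mu)-\Delta_n(g,\mu)|\le2\mu(B)\sup|f-g|$.*

PROOF. In 1, only the last inequality needs an argument; it is [15, Lemma 1]. If $\ell\le f+g$, separation gives an affine $\tilde\ell$ with $\ell-g\le\tilde\ell\le f$. Then $f-\tilde\ell\le f+g-\ell$.

For 2, the supremum of the supporting affine functions of $f$ at points of $B$ is a Lipschitz convex function. It lies below $f$ and equals $f$ on $B$. For 3, lower the minorants by $\sup|f-g|$. □

**LEMMA 2.** *Let $0<s=m+\theta\le d$ and $\Theta(x)=\limsup_{r\to0}r^{-s}P(B(x,r))$.*

1. *The set $\{\Theta=\infty\}$ is $\mathcal H^s$-null, and $\{\Theta>0\}$ has $\sigma$-finite $\mathcal H^s$ measure.*
2. *If $P(A\cap\{\Theta<\infty\})>0$, there is a nonzero measure $\mu\le P_{|A}$ with*
$$\mu(B(x,r))\le r^s\qquad\text{for all }x\text{ and }r>0. \tag{21}$$
3. *If $\mu$ satisfies (21), an ellipsoid with semiaxes $\alpha_1\ge\dots\ge\alpha_d>0$ has measure at most $C\alpha_1\cdots\alpha_m\alpha_{m+1}^\theta$, where $C$ depends only on $d$.*

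PROOF. Statement 1 follows from the density estimate $\mathcal H^s\{\Theta\ge t\}\le2^s/t$ [14, Theorem 6.9].

For 2, take $C\ge1$ so large that the set of $x\in A$ with $P(B(x,r))\le Cr^s$ for all $r$ has positive probability. Restrict $P$ to this set and divide by $2^sC$.

For 3, cover the ellipsoid by at most $C\alpha_1\cdots\alpha_m/\alpha_{m+1}^m$ balls of radius $\alpha_{m+1}$. □

**LEMMA 3.** *Let $0<s=m+\theta\le d$, and let $\mu$ be a measure on $B$ satisfying (21). Let $f\in C^2(\mathbb R^d)$ with $f''\ge I$, and suppose that $\sigma_{m+1}(f'')\ge L\ge1$ on a compact set $K$. Then*

$$\liminf_{n\to\infty}n^{2/s}\Delta_n(f,\mu)\ge c(d,s)\,L^{\theta/s}\mu(K)^{1+2/s}.$$

PROOF. We may assume $\mu(K)>0$. Let $\ell$ be an affine minorant of $f$, and let $S=K\cap\{f-\ell\le h\}$. For $x,y\in S$,

$$f(x)+f(y)-2f\Big(\frac{x+y}2\Big)\le2h.$$

Since $f''\ge I$, this gives $\|x-y\|^2\le8h$. If $h$ is small, independently of $\ell$, uniform continuity of $f''$ near $K$ gives $f''\ge f''(x)/2$ on the segment from $x$ to $y$. Hence

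$$\langle f''(x)(y-x),y-x\rangle\le16h.$$

Thus $S$ lies in an ellipsoid with $\alpha_1\le4\sqrt h$ and $\alpha_{m+1}\le4\sqrt{h/L}$. By Lemma 2, $\mu(S)\le Ch^{s/2}L^{-\theta/2}$.

For large $n$ choose $h$ with $nCh^{s/2}L^{-\theta/2}=\mu(K)/2$. Any $n$ minorants leave an error greater than $h$ on a set of measure at least $\mu(K)/2$. So $\Delta_n(f,\mu)\ge h\mu(K)/2$. □

**LEMMA 4.** *Let $v$ be continuous and convex on $B$, and put*

$$u_\epsilon(x)=\epsilon\log\int e^{(\langle b,x\rangle-v(b))/\epsilon}\,d\lambda(b).$$

*Then $u_\epsilon$ is smooth and belongs to $\mathcal F$. If (19) holds at an interior point $a$ and $H(a)$ has rank $\rho<d$, then*

$$\sigma_{\rho+1}(u_\epsilon''(T(a)))\to\infty\qquad(\epsilon\to0).$$

PROOF. Let $Q_x$ be the distribution on $B$ with density proportional to $e^{(\langle b,x\rangle-v(b))/\epsilon}$. Then $u_\epsilon'(x)$ is the mean of $Q_x$, and $\epsilon u_\epsilon''(x)$ is its covariance matrix. This proves the first assertion.

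For $x=T(a)$, the density of $Q_x$ is proportional to $e^{-g/\epsilon}$, where

$$g(b)=v(b)-v(a)-\langle T(a),b-a\rangle$$

is convex and nonnegative. Fix $R>0$ and put $t=R\sqrt\epsilon$. By (19), for small $\epsilon$ and all unit vectors $z\in\ker H(a)$, we have $a\pm tz\in B$ and $g(a\pm tz)\le\epsilon$.

The maps $b\mapsto b_\pm=(b+a\pm tz)/2$ send $B$ into $B$ and have Jacobian $2^{-d}$. By convexity, $g(b_\pm)\le g(b)+\epsilon/2$. So for every measurable $\varphi\ge0$,

$$\int\varphi\,dQ_x\ge2^{-d-1}\int\varphi(b_\pm)\,dQ_x(b).$$

Take $\varphi(b)=\langle z,b-u_\epsilon'(x)\rangle^2$. Then $\varphi(b_+)+\varphi(b_-)\ge t^2/2$, and adding the two inequalities gives

$$\langle u_\epsilon''(x)z,z\rangle=\frac1\epsilon\int\varphi\,dQ_x\ge2^{-d-3}R^2.$$

This holds for all unit vectors of a subspace of dimension $d-\rho$, and $R$ is arbitrary. The Courant–Fischer theorem completes the proof. □
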